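# Riemannian Proximal Optimization without Curvature Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case cost of finding an $\varepsilon$-stationary point of a non-convex composite function on a complete Riemannian manifold, the problem behind Riemannian proximal policy optimization. Suppose the smooth part has an $L$-Lipschitz gradient of norm at most $G$, and the initial gap is $\Delta$. On every complete manifold, and for every lower semi-continuous regularizer, $O(L\Delta/\varepsilon^2)$ gradient evaluations and $O(LG\Delta/\varepsilon^3)$ proximal steps suffice. Both counts are optimal. In particular, we prove that every randomized algorithm needs $\Omega(LG\Delta/\varepsilon^3)$ proximal steps, even for a convex constraint in dimension four. If the curvature is bounded by $\kappa$ in absolute value, $O((L+G\sqrt\kappa)\Delta/\varepsilon^2)$ proximal steps also suffice. These results correct and extend the convergence theorem of Wang et al. (2020).

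## 1 Introduction

Policy optimization improves a parametrized policy through a sequence of small updates. Trust region and proximal methods control the size of each update by a discrepancy between policies (Schulman et al., 2015, 2017). For Gaussian mixture policies the parameters form a manifold, and Wang et al. (2020) proposed to optimize them by a Riemannian proximal gradient method.

Their main result, Theorem 1, adapts an argument of Khamaru and Wainwright (2018) to $f=g-h+\varphi$, where $g$ is smooth and $h,\varphi$ are convex. It asserts that limit points are critical on any complete manifold. For smooth $h$ it also asserts an $O(\varepsilon^{-2})$ iteration bound with no geometric constant. The proof identifies the proximal subproblem on the manifold with a subproblem on a tangent space. The two differ in the presence of curvature, and Section 5 shows that the asserted bound is false.

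Later analyses of this iteration restrict the geometry. Feng et al. (2022) and Ferreira et al. (2026) work on Hadamard manifolds. Von Koch and Valkonen (2025) assume two-sided curvature bounds, as do Zhou and Uribe (2026) for a related difference-of-convex method. The closest result is that of Bergmann et al. (2025), who obtain $O(\varepsilon^{-2})$ iterations without convexity. They require bounded curvature, compact sublevel sets, and a finite, locally Lipschitz $\varphi$, which excludes constraints. Their constants involve the oscillation of $\varphi$ or the diameter of the sublevel set. They assume smoothness only on that set, whereas we assume it globally. The methods of Chen et al. (2020) and Huang and Wei (2022) solve tangent-space subproblems, and so use a different oracle.

In Euclidean space, Hamaguchi et al. (2026) show that $\Theta(\varepsilon^{-2})$ proximal steps are optimal for deterministic algorithms. On hyperbolic space, curvature is known to increase the number of gradient queries needed for convex problems (Hamilton and Moitra, 2021; Criscitiello and Boumal, 2023; Wu et al., 2026). To our knowledge, the number of proximal steps needed on a general complete manifold was unknown.

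In this paper we show that this number is $\Theta(LG\Delta/\varepsilon^3)$. We first prove convergence of a clipped proximal gradient method with no assumption on curvature, injectivity radius or compactness, and with $\varphi$ merely lower semi-continuous (Theorem 1). We then prove a matching lower bound for all randomized algorithms (Theorem 2). Finally, we show that the extra cost falls entirely on the proximal steps: the optimal Euclidean number of gradient evaluations is enough on every complete manifold (Theorem 3).

## 2 Preliminaries

### 2.1 Reinforcement learning

In a Markov decision process with reward $r$ and discount factor $\gamma$, a policy $\pi_\theta$ has return $J(\theta)=\mathbb E\sum_{t\ge0}\gamma^t r(s_t,a_t)$, where $a_t\sim\pi_\theta(\cdot\mid s_t)$. Evaluating $\nabla J$ requires interaction with the environment, while a proximal step for a known regularizer does not. We therefore count the two operations separately.

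### 2.2 Riemannian space

Throughout, $M$ is a connected, complete, finite-dimensional Riemannian manifold with distance $d$. For a geodesic $c:[0,1]\to M$, let $l(c)$ be its length and $\Gamma_c$ parallel transport along it. A vector field $V$ is $L$-Lipschitz if $\|V(c(1))-\Gamma_cV(c(0))\|\le L\,l(c)$ for every geodesic $c$. By subdivision, it is enough to check minimizing geodesics. We use the first variation formula and the Rauch and Hessian comparison theorems (Petersen, 2016).

At a point where $\varphi$ is finite, we write $v\in\partial\varphi(x)$ if
$$\varphi(\exp_xw)\ge\varphi(x)+\langle v,w\rangle-o(\|w\|).$$
The limiting subdifferential $\bar\partial\varphi(x)$ consists of the limits of vectors $v_j\in\partial\varphi(x_j)$ with $x_j\to x$ and $\varphi(x_j)\to\varphi(x)$. A function is convex if it is convex along every geodesic. For convex functions the two subdifferentials agree, and the inequality holds for all $w$ without the error term. A finite convex function is locally Lipschitz and has a subgradient at every point.

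The *curvature radius* $\rho(x)$ is the largest $\rho\in(0,\infty]$ such that $|\sec|\le\rho^{-2}$ on the closed ball $B(x,\rho)$. It is identically infinite if $M$ is flat. Otherwise it is positive and 1-Lipschitz, since a radius $\rho$ that works at $x$ gives the radius $\rho-d(x,x')$ at any nearby $x'$.

## 3 Modeling policy search as a composite problem

A mixture of $K$ Gaussians can be parametrized by $K-1$ logits and $K$ positive definite matrices (Wang et al., 2020). The product of the Euclidean and affine-invariant metrics makes this space complete. Adding a smooth Fisher information term preserves completeness, but the curvature then depends on the model and may be hard to bound. For any complete metric we consider
$$\min_{\theta\in M}\ f(\theta)=\psi(\theta)+\varphi(\theta),\qquad \psi=g-h.\tag{1}$$
Here $g$ may be $-J$ or a surrogate, $-h$ is a concave penalty, and $\varphi$ is a regularizer or the indicator $\iota_C$ of a closed set $C$.

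A point $\theta$ is *critical* if $0\in\nabla g(\theta)-\partial h(\theta)+\bar\partial\varphi(\theta)$. It is *$\varepsilon$-stationary* if $\partial f(\theta)$ contains a vector of norm at most $\varepsilon$. Algorithms access $\varphi$ through
$$\operatorname{prox}_{\alpha\varphi}(z)=\operatorname*{arg\,min}_{\theta\in M}\Big\{\varphi(\theta)+\frac1{2\alpha}d^2(\theta,z)\Big\}.$$

## 4 Riemannian proximal method on complete manifolds

### 4.1 Convergence for a class of non-convex problems

**Assumption 1.** (a) $\nabla g$ is $L$-Lipschitz, with $L>0$. (b) $h$ is finite and convex. (c) $\varphi:M\to\mathbb R\cup\{\infty\}$ is lower semi-continuous and finite at the initial point $\theta_0$. (d) $f^*=\inf f$ is finite and $f(\theta_0)-f^*\le\Delta$.

We speak of the *smooth case* when $\psi$ also has an $L$-Lipschitz gradient. If $\nabla g$ and $\nabla h$ have Lipschitz constants $L_g$ and $M_h$, we may take $L=L_g+M_h$. In the smooth case, $G$ and $\kappa$ denote upper bounds for $\|\nabla\psi\|$ and $\rho^{-2}$ on $\{f\le f(\theta_0)\}$. Any global bound on $|\sec|$ is a valid $\kappa$, and $\kappa=\infty$ is allowed.

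Given $x\in\operatorname{dom}\varphi$, $w\in T_xM$ and $0<\alpha\le1/(9L)$, a *proximal step* produces $y\in M$ and $v\in T_yM$ such that
$$z=\exp_x(-\alpha w),\quad y\in\operatorname{prox}_{\alpha\varphi}(z),\quad \exp_y(\alpha v)=z,\quad \alpha\|v\|=d(y,z).\tag{2}$$
Ties are broken arbitrarily. The key estimate contains no geometric quantity.

**Lemma 1.** Under Assumption 1, step (2) is well defined and $v\in\partial\varphi(y)$. In the smooth case, put
$$\zeta=\nabla\psi(y)+v\in\partial f(y),\qquad E=\|w-\nabla\psi(x)\|+\alpha L\|w\|.$$
Then
$$f(x)-f(y)\ge\frac\alpha6\|\zeta\|^2-4\alpha E^2,\qquad d(x,y)\le\frac97\alpha(\|\zeta\|+2E).\tag{3}$$
In particular, if $E\le\|\zeta\|/7$, then
$$f(x)-f(y)\ge\frac\alpha{12}\|\zeta\|^2\ge\frac1{20}\|\zeta\|\,d(x,y).\tag{4}$$

The proof compares the two geodesics in (2) with the gradient flow of $\psi$. It uses De Giorgi's energy identity (Ambrosio et al., 2008) in place of a law of cosines. For splitting of gradient flows in metric spaces, see also Clément and Maas (2011).

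The error term disappears when the step is short compared with the curvature radius.

**Lemma 2.** Under Assumption 1, let $w=\nabla g(x)-u$ with $u\in\partial h(x)$, and suppose $11\alpha\|w\|\le\rho(x)$. Then there are a geodesic $c$ from $x$ to $y$ and a number $\ell\ge l(c)$ such that
$$f(x)-f(y)\ge\frac{\ell^2}{4\alpha},\qquad\|v+\Gamma_cw\|\le\frac{4\ell}{3\alpha}.\tag{5}$$
In the smooth case, $f(x)-f(y)\ge\alpha\|\zeta\|^2/9$.

Like the analysis of Bergmann et al. (2025), this lemma rests on Hessian comparison. We apply it after lifting to a tangent ball, as in Cheeger et al. (1982), so that geodesics need not be unique.

> **Algorithm 1: Clipped Riemannian proximal method**
>
> 1. Fix $\theta_0$ and $\varepsilon\ge0$.
> 2. For $k=0,1,\dots$, pick $u_k\in\partial h(\theta_k)$ and set $w_k=\nabla g(\theta_k)-u_k$ and
> $$\alpha_k=\min\Big\{\frac1{9L},\ \frac{\max\{\rho(\theta_k),\,\varepsilon/L\}}{11\|w_k\|}\Big\}.$$
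> Obtain $(\theta_{k+1},v_{k+1})$ from $(\theta_k,w_k,\alpha_k)$ by (2).

Division by zero is read as $+\infty$. In the smooth case we write $\zeta_k=\nabla\psi(\theta_k)+v_k\in\partial f(\theta_k)$.

**Theorem 1.** Let Assumption 1 hold on any complete manifold.

(a) If $\varepsilon=0$, the values $f(\theta_k)$ are non-increasing and convergent, and the decrease is strict unless $\theta_k$ is critical. Every limit point is critical, and $\sum_kd^2(\theta_k,\theta_{k+1})\le4\Delta/(9L)$. In the smooth case, $\sum_k\alpha_k\|\zeta_{k+1}\|^2\le9\Delta$.

(b) In the smooth case with $\varepsilon>0$, we have $\|\zeta_k\|\le\varepsilon$ for some
$$k\le1+\frac{132\,\Lambda\Delta}{\varepsilon^2},\qquad\Lambda=\max\Big\{L,\ G\min\Big\{\sqrt\kappa,\frac L\varepsilon\Big\}\Big\}.\tag{6}$$

The Appendix contains the proofs of both lemmas and of the theorem.

### 4.2 Lower bound on the number of proximal steps

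For $\varepsilon\le G$, the bound (6) is at most $1+132LG\Delta/\varepsilon^3$, whatever the curvature. We now show that this is optimal.

As in Hamaguchi et al. (2026), the algorithm knows the smooth function completely. It also knows $M$ and $\theta_0$. It may use randomness, query any pair $(z,\alpha)$, receive the whole set $\operatorname{prox}_{\alpha\varphi}(z)$, and output any point.

**Theorem 2.** Let $L,G,\Delta>0$ and $0<\varepsilon\le G/40$. Let $N$ be an integer with
$$1\le N\le\frac{LG\Delta}{4000\,\varepsilon^3}.$$
There are a complete smooth metric on $\mathbb R^4$, a point $\theta_0$, and a smooth function $g$ with $\|\nabla g\|\le G$ and $L$-Lipschitz gradient, such that the following holds. For every randomized algorithm making at most $N$ proximal queries, there is a closed set $C\ni\theta_0$ for which:

(a) $\varphi=\iota_C$ is convex, and $f=g+\varphi$ attains its minimum, with $f(\theta_0)-f^*\le\Delta$;

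(b) the output is $\varepsilon$-stationary for $f$ with probability less than $10^{-6}$.

These instances satisfy Assumption 1 of Wang et al. (2020) with $h=0$. The construction has two parts. The first is a manifold on which projection moves a certain coordinate only a bounded distance, however far away the query is.

**Lemma 3.** Let $H$ be a complete manifold with metric $g_H$, let $\chi:H\to\mathbb R$ be convex and 1-Lipschitz, and let $0<\beta\le1/10$. Put $m(q)=\cosh^{-2}q$. Give $\mathbb R\times H\times\mathbb R$, with coordinates $(q,y,t)$, the metric
$$dq^2+\frac{g_H}{m(q)}+\frac{dt^2}{1-4\beta^2m(q)},\tag{7}$$
and let $C=\{t\ge\beta\chi(y)+2\beta\log\cosh q\}$. Then:

(a) The metric is complete, $\|\nabla t\|\le1$, and $\|\operatorname{Hess}t\|\le2\beta^2$.

(b) Every geodesic segment with endpoints in $C$ lies in $C$.

(c) If $(q,y,t)$ is a nearest point of $C$ to $(q',y',t')$, then $d_H(y,y')<4$.

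(d) Suppose $\chi(y(s))\le\chi(y)-s/2$ for small $s\ge0$ along some unit-speed geodesic from $y$. Then every subgradient of $t+\iota_C$ at a point $(q,y,t)$ has norm greater than $\beta/4$.

In (7), motion in $H$ is cheap only near $q=0$, which is where motion in $t$ is most expensive. A shortest path to $C$ runs mostly in the $t$ direction, so it cannot stay near $q=0$ long enough to travel far in $H$.

The second part is a convex function that must be explored one bounded region at a time. Hiding a minimizer in hyperbolic space is an idea of Hamilton and Moitra (2021), developed by Criscitiello and Boumal (2023). Distances to half-spaces also serve as building blocks in work of Criscitiello described by Wu et al. (2026).

**Lemma 4.** Let $T\ge3$ be an integer and $H$ the hyperbolic plane of curvature $-T^2$. There are a fixed point $y_0\in H$, random variables $\xi_1,\dots,\xi_T$, closed sets $D_1\supset\dots\supset D_T$ with $D_j$ determined by $\xi_j$, and a random convex 1-Lipschitz function $\chi$ such that:

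(a) $\chi=0$ on $D_T$, $\chi\ge\frac12d_H(\cdot,D_T)$, and $\chi(y_0)\le10T$;

(b) for $j<T$, the restriction of $\chi$ to $H\setminus D_j$ is determined by $\xi_1,\dots,\xi_{j+1}$;

(c) for each $y\in H$ and each $j$, $\ \mathbb P\big(d_H(y,D_j)\le4\mid\xi_1,\dots,\xi_{j-1}\big)\le8e^{-6T}$.

Lemmas 3 and 4 and Theorem 2 are proved in the Appendix.

### 4.3 Implementation of the method

We consider the smooth case with $\varepsilon>0$.

1) *Unknown curvature*

Start with $\alpha=1/(9L)$ and take trial steps (2) with $w=\nabla\psi(x)$. Stop if $\|\zeta\|\le\varepsilon$. Otherwise accept the step if $f(x)-f(y)\ge\alpha\|\zeta\|^2/12$, and halve $\alpha$ if not.

The proof of Theorem 1(b) shows that no trial with $\alpha\le1/(11\Lambda)$ is rejected. Hence $\alpha\ge1/(22\Lambda)$ throughout, and there are at most $1+264\Lambda\Delta/\varepsilon^2+\log_2(3\Lambda/L)$ trials. This rule needs no knowledge of $\rho$, $\kappa$ or $G$.

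2) *Reusing gradients*

Lemma 1 tolerates errors in $w$, so one gradient can serve many proximal steps. This is in the spirit of gradient sliding (Lan, 2016). Transported gradients also appear as inexact oracles in Huang et al. (2026).

> **Algorithm 2: Proximal method with transported gradients**
>
> 1. Set $w_0=\nabla\psi(\theta_0)$ and $\tau=0$. Repeat steps 2–4 for $k=0,1,\dots$.
> 2. Apply (2) to $(\theta_k,w_k)$ with $\alpha_k=\min\{1/(9L),\ \varepsilon/(11L\|w_k\|)\}$ to obtain $(\theta_{k+1},v_{k+1})$. Add $d(\theta_k,\theta_{k+1})$ to $\tau$.
> 3. If $\tau\le\varepsilon/(20L)$, let $w_{k+1}$ be the parallel transport of $w_k$ to $\theta_{k+1}$ along a minimizing geodesic. Otherwise set $w_{k+1}=\nabla\psi(\theta_{k+1})$ and $\tau=0$.
> 4. If $\|w_{k+1}+v_{k+1}\|\le1.05\,\varepsilon$, return $\theta_{k+1}$.

**Theorem 3.** In the smooth case, on any complete manifold, Algorithm 2 returns a $1.1\varepsilon$-stationary point. It uses at most $2+400L\Delta/\varepsilon^2$ gradient evaluations and at most $1+132L\max\{G,\varepsilon\}\Delta/\varepsilon^3$ proximal steps.

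The proof is in the Appendix. The gradient count is linear in $L_g+M_h$, whereas the bound asserted by Wang et al. (2020) is quadratic in $M_h$.

The gradient count is also optimal. Carmon et al. (2020) show that every randomized algorithm needs $\Omega(L\Delta/\varepsilon^2)$ evaluations to find an $\varepsilon$-stationary point of some function on a Euclidean space with $L$-Lipschitz gradient and initial gap at most $\Delta$. In that setting $\varphi=0$ and one may take $G=\sqrt{2L\Delta}$. Thus, for $G\ge\sqrt{2L\Delta}$ and small $\varepsilon$, Algorithm 2 is optimal up to constants in both counts at once.

## 5 An example on a Hadamard surface

Inequality (3) of Wang et al. (2020), with $h=0$ and $L=\alpha_0=1$, asserts that the first iterate has a subgradient of squared norm at most $8\Delta$. We read their forward step through the exponential map, as in (2). The assertion fails even when the curvature is negative and arbitrarily close to zero.

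Give $\mathbb R^2$ the metric $dy^2+b(y)^2dt^2$, where $b(y)=1+(\sqrt{1+y^2}-1)/G$. Its curvature $-b''/b$ lies in $[-1/G,0)$. Let
$$g=Gt,\qquad\varphi=|y-\tfrac1{10}|+\iota_{\{t=0\}},\qquad\theta_0=(0,0).$$
Then $\|\operatorname{Hess}g\|=G|b'|/b^2\le1$, the function $\varphi$ is convex, and $\Delta=1/10$. The forward step reaches $z=(0,-G)$.

By Cauchy–Schwarz, the speed of any curve is at least $|\dot t|+\sqrt{1-b^{-2}}\,|\dot y|$. The minimizer $\theta^*=(1/10,0)$ therefore satisfies
$$d(z,\theta^*)\ge G+I,\qquad I=\int_0^{1/10}\sqrt{1-b^{-2}}\,dy.$$
As $G\to\infty$, $I$ is of order $G^{-1/2}$, so $GI>1/10$ for large $G$. The proximal objective is then larger at $\theta^*$ than at $\theta_0$, and so $\theta_1\ne\theta^*$. Every subgradient of $f$ at $\theta_1$ thus has norm at least $1$, although $8\Delta=4/5$.

## 6 Conclusion

Over the class of complete Riemannian manifolds, finding an $\varepsilon$-stationary point of a composite function costs $\Theta(L\Delta/\varepsilon^2)$ gradient evaluations and $\Theta(LG\Delta/\varepsilon^3)$ proximal steps. A curvature bound restores the exponent $2$ for proximal steps. These guarantees concern stationarity, and do not imply that a policy is globally optimal.

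The manifold in Theorem 2 depends on $\varepsilon$, as (6) shows it must when $\kappa$ is finite, and it has curvature of both signs. We have not determined the optimal exponent on Hadamard manifolds, or whether the factor $G\sqrt\kappa$ is optimal for fixed $\kappa$. Incomplete metrics, such as the Bures–Wasserstein metric, are also left for future work.

## Appendix

### 1. Proof of Lemma 1

For $u\in\partial h(x)$ and any geodesic $c:[0,1]\to M$ starting at $x$, Assumption 1 gives
$$\psi(c(1))\le\psi(x)+\langle\nabla g(x)-u,\dot c(0)\rangle+\tfrac L2l(c)^2.\tag{8}$$
Since $\varphi\ge f^*-\psi$ and $\alpha L<1$, the proximal objective is coercive. It is lower semi-continuous, so $y$ exists. Comparing $y$ with $x$ gives
$$\varphi(x)-\varphi(y)\ge\tfrac\alpha2(\|v\|^2-\|w\|^2).\tag{9}$$

For small $t>0$ and $p=\exp_y(tv)$, we have
$$\frac{d^2(\cdot,z)}{\alpha}\le\frac{d^2(\cdot,p)}t+\frac{d^2(p,z)}{\alpha-t},$$
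with equality at $y$. So $y$ minimizes $\varphi+d^2(\cdot,p)/(2t)$. The second term is smooth near $y$ and has gradient $-v$ there. Hence $v\in\partial\varphi(y)$.

Now assume the smooth case. For $t\in[0,\alpha]$, let
$$\sigma_0(t)=\exp_x(-tw),\qquad\sigma_1(t)=\exp_y(tv),\qquad a_i=\dot\sigma_i+\nabla\psi(\sigma_i).$$
Put $B=(\alpha^{-1}\int_0^\alpha\|a_1\|^2)^{1/2}$. The velocities are parallel and $\nabla\psi$ is Lipschitz, so
$$\|a_0(t)\|\le E,\qquad\big|\|a_1(t)\|-\|\zeta\|\big|\le Lt\|v\|.\tag{10}$$

*Distance between the geodesics.* The function $\delta(t)=d(\sigma_0(t),\sigma_1(t))$ is Lipschitz, and $\delta(\alpha)=0$. Where it is differentiable and zero, $\delta'=0$. Where it is differentiable and positive, first variation along a minimizing geodesic $c$ from $\sigma_0(t)$ to $\sigma_1(t)$ gives
$$|\delta'|\le\|\dot\sigma_1-\Gamma_c\dot\sigma_0\|\le\|a_0\|+\|a_1\|+L\delta.$$
Hence $\bar\delta=\max\delta$ satisfies $\bar\delta\le\alpha(E+B)+\bar\delta/9$. This yields
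$$\bar\delta\le\tfrac98\alpha(E+B),\qquad L\bar\delta\le\tfrac18(E+B).\tag{11}$$
We also have
$$\|\nabla\psi(\sigma_0)\|\le\|w\|+E,\qquad\|\nabla\psi(\sigma_1)\|\le\|\nabla\psi(\sigma_0)\|+L\bar\delta.\tag{12}$$

*Energy identity.* Expanding the square gives
$$\int_0^\alpha\big(\|a_i\|^2-\|\nabla\psi(\sigma_i)\|^2\big)dt=\alpha\|\dot\sigma_i\|^2+2\psi(z)-2\psi(\sigma_i(0)).$$
Subtract the identity for $i=1$ from the one for $i=0$, and use (9), (10) and (12):
$$\tfrac2\alpha(f(y)-f(x))\le E^2-B^2+2L\bar\delta(\|w\|+E)+(L\bar\delta)^2.$$
Since $\alpha L(\|w\|+E)\le\frac{10}9E$, (11) implies
$$\tfrac2\alpha(f(y)-f(x))\le E^2-B^2+\tfrac52E(E+B)+\tfrac1{64}(E+B)^2\le7E^2-\tfrac12B^2.\tag{13}$$
The last step uses $(E+B)^2\le2E^2+2B^2$ and $\frac52EB\le\frac{10}3E^2+\frac{15}{32}B^2$.

*Comparison of $B$ and $\|\zeta\|$.* Averaging $\|v\|\le\|a_1\|+\|\nabla\psi(\sigma_1)\|$ over $t$ gives $\|v\|\le\|w\|+\frac98(E+B)$. Thus $\alpha L\|v\|\le E+\frac18(E+B)$. Averaging (10) now yields
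$$\|\zeta\|\le B+\tfrac12\alpha L\|v\|\le\tfrac{17}{16}B+\tfrac9{16}E.$$
By Cauchy–Schwarz, $B^2\ge\frac23\|\zeta\|^2-E^2$. Substituting this into (13) proves the first inequality in (3).

By (10) we also have $B\le\|\zeta\|+\alpha L\|v\|$, so $\frac78(E+B)\le\|\zeta\|+2E$. Together with (11), this proves the second inequality.

Finally, (4) follows from $\frac16-\frac4{49}\ge\frac1{12}$ and $\frac{81}{49}\le\frac53$. ∎

### 2. Proof of Lemma 2

*Case $\|v\|\ge10\|w\|$.* Let $c$ be a minimizing geodesic from $x$ to $y$, and let $\ell=\alpha(\|v\|+\|w\|)\ge l(c)$. Then $\alpha\|w\|\le\ell/11$ and $\|v+\Gamma_cw\|\le\ell/\alpha$. By (8) and (9),
$$f(x)-f(y)\ge\Big(\frac9{22}-\frac1{11}-\frac1{18}\Big)\frac{\ell^2}\alpha\ge\frac{\ell^2}{4\alpha}.$$

*Case $\|v\|<10\|w\|$.* Let $\mathcal B\subset T_zM$ be the closed ball of radius $\varrho=10\alpha\|w\|$ about the origin. Its image under $\exp_z$ lies in $B(x,\rho(x))$, where $|\sec|\le\varrho^{-2}$. By Rauch's theorem, $\exp_z$ is nonsingular on $\mathcal B$.

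Give $\mathcal B$ the pulled-back metric, and let $Q(W)=\|W\|_z^2/2$. By Hessian comparison along radial geodesics, the eigenvalues of $\operatorname{Hess}Q$ lie in $[\cot1,\coth1]\subset[0.64,\,4/3]$. In particular, $\mathcal B$ has strictly convex boundary, so a shortest path in $\mathcal B$ between interior points is a geodesic.

With $\sigma_0,\sigma_1$ as above, the points $W_i=-\alpha\dot\sigma_i(\alpha)$ are interior to $\mathcal B$ and project to $x$ and $y$. Join them by a geodesic in $\mathcal B$. Let $\ell$ be its length and $c:[0,1]\to M$ its projection. By Gauss's lemma, $\nabla Q(W_0)$ and $\nabla Q(W_1)$ project to $\alpha w$ and $-\alpha v$. Integrating the Hessian bounds along the geodesic gives
$$\alpha\|v+\Gamma_cw\|\le\tfrac43\ell,\qquad\tfrac{\alpha^2}2(\|v\|^2-\|w\|^2)\ge\alpha\langle w,\dot c(0)\rangle+0.32\,\ell^2.$$
With (8) and (9), we obtain $f(x)-f(y)\ge(0.32-\frac1{18})\ell^2/\alpha\ge\ell^2/(4\alpha)$. This proves (5).

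In the smooth case, $\|\zeta\|\le\|v+\Gamma_cw\|+L\ell\le13\ell/(9\alpha)$. The last claim follows because $81/676\ge1/9$. ∎

### 3. Proof of Theorem 1

(a) Lemma 2 applies at every step, so the values are non-increasing and $\sum_k\ell_k^2/(4\alpha_k)\le\Delta$. Since $d(\theta_k,\theta_{k+1})\le\ell_k$ and $\alpha_k\le1/(9L)$, this gives the first sum and $\ell_k\to0$. The last claim of Lemma 2 gives the second sum. If a step does not decrease $f$, then $\ell_k=0$. In that case $\theta_{k+1}=\theta_k$ and $v_{k+1}=-w_k$, so $\theta_k$ is critical.

Suppose $\theta_k\to\bar\theta$ along a subsequence. Since $h$ is locally Lipschitz, we may also assume $u_k\to\bar u\in\partial h(\bar\theta)$. Along this subsequence $\alpha_k$ is bounded away from zero, because $w_k$ is bounded and $\rho$ is positive and continuous. By (5),
$$\theta_{k+1}\to\bar\theta,\qquad v_{k+1}\to\bar u-\nabla g(\bar\theta).$$
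The points $z_k=\exp_{\theta_k}(-\alpha_kw_k)$ are bounded. Comparing $\theta_{k+1}$ with $\bar\theta$ in the proximal problem therefore gives $\limsup\varphi(\theta_{k+1})\le\varphi(\bar\theta)$. By lower semi-continuity, $f(\bar\theta)\le f(\theta_0)$ and $\varphi(\theta_{k+1})\to\varphi(\bar\theta)<\infty$. Thus $\bar u-\nabla g(\bar\theta)\in\bar\partial\varphi(\bar\theta)$.

(b) Consider any step (2) with $w=\nabla\psi(x)$, $11\alpha\|w\|\le\max\{\rho(x),\varepsilon/L\}$ and $\|\zeta\|>\varepsilon$. Either Lemma 2 applies, or $E\le\varepsilon/11$ and (4) applies. In both cases $f(x)-f(y)\ge\alpha\|\zeta\|^2/12$.

So, until $\|\zeta_k\|\le\varepsilon$, the iterates stay in $\{f\le f(\theta_0)\}$, where $\alpha_k\ge1/(11\Lambda)$. Each such step lowers $f$ by at least $\varepsilon^2/(132\Lambda)$, which proves (6). ∎

### 4. Proof of Lemma 3

Write $\tau=\tanh q$, so that $m'=-2m\tau$ and $\tau'=m$. The metric (7) is a warped product. Along a geodesic, $y$ follows a reparametrized geodesic of $H$, and there are constants $P\ge0$ and $p$ such that
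$$\|\dot y\|_H=mP,\qquad\dot t=(1-4\beta^2m)p,\qquad\ddot q=m\tau(P^2-4\beta^2p^2).\tag{14}$$
Note that $1-4\beta^2m\ge0.96$.

(a) The metric dominates the product metric, so it is complete and $\|\nabla t\|\le1$. Along a unit-speed geodesic, $\dot q^2+0.96p^2\le1$, and hence $|p\dot q|\le0.52$. Since $|m'|\le0.8$, we get $|\ddot t|=4\beta^2|m'p\dot q|\le2\beta^2$.

(b) Let $U=\beta\chi(y)+2\beta\log\cosh q-t$. It suffices to show that $e^U$ is convex along each geodesic.

The restriction of $\chi$ to the corresponding unit-speed geodesic of $H$ is a convex 1-Lipschitz function of one variable. By mollifying that function and passing to the limit, we may assume it is smooth, with $|\chi'|\le1$ and $\chi''\ge0$. Then
$$\dot U=\beta mP\chi'+2\beta\tau\dot q-(1-4\beta^2m)p.\tag{15}$$
Put $X=|\dot q|$, $Y=|\tau|P$ and $Z=2\beta|\tau p|$. Differentiating (15) and using (14),
$$\ddot U\ge2\beta m\,(X^2+Y^2-XY-Z^2-2XZ)\ge2\beta m\Big(\frac{X^2+Y^2}4-5Z^2\Big).$$
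Solving (15) for $p$ gives $Z\le0.21\,(0.2X+0.1Y+|\dot U|)$. By Cauchy–Schwarz, $Z^2\le(X^2+Y^2+\dot U^2)/20$. Therefore $\ddot U\ge-\dot U^2$, and $e^U$ is convex.

(c) We may assume $(q',y',t')\notin C$. Let $\sigma:[0,\bar s]\to M$ be a unit-speed minimizing geodesic from this point to the nearest point. If $P=0$, then $y=y'$, so suppose $P>0$.

Starting from the endpoint, move $y$ backwards along its geodesic at unit speed in $H$, and increase $t$ at rate $\beta$. This curve stays in $C$, so first variation gives $-P+\beta p\ge0$. Hence
$$\omega:=(4\beta^2p^2-P^2)^{1/2}\ge\sqrt3\,P.$$
Since $d_H(y,y')\le P\int_0^{\bar s}m\,ds$ and $2\pi/\sqrt3<4$, it remains to prove
$$\int_0^{\bar s}m\,ds\le\frac{2\pi}\omega.\tag{16}$$

By (14), $\dot q^2=\omega^2m+c_0$ for a constant $c_0$. If $c_0\ge0$, then $q$ is monotone and
$$\int_0^{\bar s}m\,ds\le\frac1\omega\int_{\mathbb R}\frac{dq}{\cosh q}=\frac\pi\omega.$$

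Suppose instead that $c_0=-\nu^2$ with $\nu>0$. Then $S=\sinh q$ satisfies $\ddot S=-\nu^2S$ and $\dot S^2=\omega^2-\nu^2(1+S^2)$. So $S=A\sin(\nu s+s_0)$, where $\nu^2(1+A^2)=\omega^2$. The integral of $m=1/(1+S^2)$ over an interval of length $2\pi/\nu$ equals $2\pi/(\nu\sqrt{1+A^2})=2\pi/\omega$. It is therefore enough to show $\bar s\le2\pi/\nu$.

If $A\ne0$ and $\bar s>2\pi/\nu$, then $\sigma$ crosses $q=0$ transversally at two interior times. Reflect the arc between them by the isometry $q\mapsto-q$. The result is a minimizing curve with a corner, which is impossible.

If $A=0$, then $q\equiv0$ and $\nu=\omega$. Vary $\dot q(0)$ while fixing the other initial data. Since $m'(0)=0$, linearizing (14) gives the Jacobi field $\sin(\omega s)\,\partial_q$. A geodesic does not minimize past a conjugate point, so $\bar s\le\pi/\omega$. This completes the proof of (16).

(d) There are no subgradients outside $C$, so let the point lie in $C$. If $1/\cosh q\ge3/4$, move $y$ along the given geodesic at unit speed in the metric (7). Otherwise $|\tau|>1/2$, and we move $q$ towards zero at unit speed.

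In both cases $\beta\chi(y)+2\beta\log\cosh q$ initially decreases at rate at least $3\beta/8$. We may therefore decrease $t$ at rate $\beta/3$ at the same time and remain in $C$. The resulting curve has initial speed at most $1.01$. Every subgradient thus has norm at least $\beta/3.03>\beta/4$. ∎

### 5. Proof of Lemma 4

Work in the upper half-plane with curvature $-1$, and write $|\cdot|$ for the complex modulus. Dividing distances by $T$ gives $H$.

Put $R=10T$, $\varrho_j=e^{-jR}$ and $\xi_0=0$. Given the earlier variables, let $\xi_j$ be uniform on $[\xi_{j-1},\,\xi_{j-1}+\varrho_{j-1}/4]$. For $0\le j\le T$, let
$$D_j=\{y:|y-\xi_j|\le\varrho_j\}.$$
These are hyperbolic half-planes, each contained in the interior of the preceding one. The distance $d_j$ to $D_j$ is convex and 1-Lipschitz. For $y\notin D_j$, the formula for the distance to a geodesic and the bound $\operatorname{Im}y\le|y-\xi_j|$ give
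$$\sinh d_j(y)=\frac{|y-\xi_j|^2-\varrho_j^2}{2\varrho_j\operatorname{Im}y},\qquad d_j(y)\ge\log\frac{|y-\xi_j|}{\varrho_j}.\tag{17}$$

Suppose $y\notin\operatorname{int}D_{j-1}$. Then $k=|y-\xi_j|/\varrho_j\ge\frac34e^R$, and for $j<T$,
$$\frac{\sinh d_{j+1}}{\sinh d_j}\le e^R\,\frac{(k+1/4)^2}{k^2-1}\le e^{R+1}.$$
Since $\sinh(a+b)\ge e^b\sinh a$ for $a,b\ge0$, we conclude that outside $\operatorname{int}D_{j-1}$,
$$d_j\ge R-1\quad(1\le j\le T),\qquad d_{j+1}\le d_j+R+1\quad(1\le j<T).\tag{18}$$

For $1\le j\le T$ define $\chi_j=a_jd_j+c_j$, where
$$a_j=2-j/T,\qquad c_T=0,\qquad c_j=c_{j+1}+a_{j+1}(R-2).$$
For $1\le j<T$, (18) gives
$$\chi_{j+1}-\chi_j\ge a_{j+1}>0\quad\text{on }\partial D_j,\tag{19}$$
$$\chi_j-\chi_{j+1}\ge\frac{R-1}T-3a_{j+1}>0\quad\text{outside }\operatorname{int}D_{j-1}.\tag{20}$$
Set
$$\chi(y)=\frac1{2T}\max\{\chi_j(y):\ j=T,\text{ or }1\le j<T\text{ and }y\notin D_j\}.$$

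The index set changes only across the curves $\partial D_j$ with $j<T$. By (19), the index gained or lost there does not attain the maximum nearby. So $\chi$ is locally the maximum of a fixed family of convex functions, each 1-Lipschitz on $H$. It follows that $\chi$ is convex and 1-Lipschitz on $H$.

(a) We have $\chi\ge d_T/(2T)$, and $\chi=0$ on $D_T$. Take $y_0=i\in\partial D_0$. By (17), $d_1(i)\le R+1$. By (20),
$$2T\chi(i)=\chi_1(i)\le2(R+1)+2(T-1)(R-2)\le2TR.$$

(b) Outside $D_j$, (20) gives $\chi_{j+1}\ge\chi_{j+2}\ge\dots\ge\chi_T$. Only the indices up to $j+1$ matter there.

(c) By (17), $d_j(y)\le4T$ forces $|y-\xi_j|\le e^{4T}\varrho_j$. This has conditional probability at most $2e^{4T}\varrho_j/(\varrho_{j-1}/4)=8e^{-6T}$. ∎

### 6. Proof of Theorem 2

Set $T=2N+1$, $\beta=4\varepsilon/G$ and $\lambda=2\beta^2G/L$. Take $H$ and $\chi$ from Lemma 4, and take the manifold and the set $C$ from Lemma 3. Multiply all lengths by $\lambda$. This preserves convexity and nearest points; we continue to write $d_H$ for the distance before scaling. Let
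$$g=G\lambda t,\qquad\theta_0=(0,y_0,10\beta T)\in C.$$
The manifold is diffeomorphic to $\mathbb R^4$. The metric, $g$ and $\theta_0$ do not depend on the $\xi_j$.

By Lemma 3(a), $\|\nabla g\|\le G$ and $\|\operatorname{Hess}g\|\le2\beta^2G/\lambda=L$. By Lemma 3(b), $\iota_C$ is convex. The minimum $f^*=0$ is attained on $\{0\}\times D_T\times\{0\}$, and
$$f(\theta_0)=10G\lambda\beta T=\frac{1280\,T\varepsilon^3}{LG}\le\frac{3840\,N\varepsilon^3}{LG}\le\Delta.$$
This proves (a) for every value of the $\xi_j$.

If $y\notin D_T$, convexity and Lemma 4(a) show that $\chi$ decreases at rate at least $1/2$ along the shortest geodesic from $y$ to $D_T$. By Lemma 3(d), every subgradient of $f$ at $(q,y,t)$ then has norm greater than $G\beta/4=\varepsilon$. So an $\varepsilon$-stationary point has its $H$-coordinate in $D_T$.

Fix the internal randomness of the algorithm, and assume that it makes exactly $N$ queries. Let $y_1,\dots,y_N$ be the $H$-coordinates of the queries, and $y_{N+1}$ that of the output. Let $\mathcal E_k$ be the event that $d_H(y_i,D_{2i-1})>4$ for all $1\le i\le k$.

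We claim that, for $k\le N$, the variables $\xi_1,\dots,\xi_{2k}$ determine whether $\mathcal E_k$ occurs and, when it does, determine the first $k$ answers. This is trivial for $k=0$. Assume it for $k-1$. On $\mathcal E_{k-1}$, the $k$-th query is determined by $\xi_1,\dots,\xi_{2k-2}$, so $\mathcal E_k$ is determined once $\xi_{2k-1}$ is known. Whatever $\alpha$ is chosen, the answer is the set of nearest points of $C$. By Lemma 3(c), it equals the set of nearest points of
$$C\cap\{d_H(y,y_k)\le4\}.$$
On $\mathcal E_k$, this set is determined by $\xi_1,\dots,\xi_{2k}$, by Lemma 4(b). The claim follows.

The claim and Lemma 4(c) give $\mathbb P(\mathcal E_{k-1}\setminus\mathcal E_k)\le8e^{-6T}$ for $1\le k\le N+1$. On $\mathcal E_{N+1}$ we have $y_{N+1}\notin D_T$. Hence the probability of success is at most $8(N+1)e^{-6(2N+1)}<10^{-6}$.

This bound survives averaging over the internal randomness. It therefore holds for some fixed value of $(\xi_1,\dots,\xi_T)$, which proves (b). ∎

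### 7. Proof of Theorem 3

Each $w_k$ is a gradient transported along a broken geodesic of length at most $\varepsilon/(20L)$. Hence $\|w_k-\nabla\psi(\theta_k)\|\le\varepsilon/20$. At termination, $\|\zeta_{k+1}\|\le1.1\varepsilon$. At every non-final step,
$$\|\zeta_{k+1}\|>\varepsilon,\qquad E\le\frac\varepsilon{20}+\frac\varepsilon{11}\le\frac\varepsilon7.$$
By (4), these steps decrease $f$, and summing over them gives
$$\sum_k\alpha_k\le\frac{12\Delta}{\varepsilon^2},\qquad\sum_kd(\theta_k,\theta_{k+1})\le\frac{20\Delta}\varepsilon.$$

Every gradient used in a step was evaluated in $\{f\le f(\theta_0)\}$, so $\|w_k\|\le G$ and $\alpha_k\ge\varepsilon/(11L\max\{G,\varepsilon\})$. The first sum now proves termination and bounds the number of proximal steps.

Each new gradient evaluation follows a path of length greater than $\varepsilon/(20L)$. By the second sum, the non-final steps trigger at most $400L\Delta/\varepsilon^2$ evaluations. The initialization and the final step add at most two. ∎
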